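# A logarithmic Young inequality governs stochastic saddle-point optimization with unbounded gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the duality gap of a stochastic first-order method can depend on the comparator when each player's gradients grow linearly with the other player's iterate. Known guarantees are quadratic in the two comparator norms, and Neu and Okolo asked whether they can be made linear. We replace the two squares by general penalties and find the minimax rate, up to constants and at every horizon, under a mild regularity condition that cannot be dropped. In particular, a gap of order $(1+\|x^*\|^p+\|y^*\|^q)/\sqrt T$ is attainable if and only if $1/p+1/q\le1$. For general penalties, the criterion is Young's inequality with a logarithmic correction. The lower bound uses two scalar games. The matching algorithm moves up and down a ladder of projected learners and needs only second moments of the noise.

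## 1 Introduction

We consider convex-concave problems $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ on unbounded domains, accessed through noisy subgradients. The basic example is
$$f(x,y)=x^{\mathsf T}My+b^{\mathsf T}x-c^{\mathsf T}y$$
with noisy observations of $M$, $b$ and $c$. The noise seen by one player then scales with the iterate of the other.

Suppose we know that only comparators with $\|x^*\|\le r$ and $\|y^*\|\le s$ matter, where $r,s\ge1$. Projected gradient descent-ascent then has duality gap $O(rs/\sqrt T)$ after $T$ queries. Without this knowledge, Neu and Okolo (2024) obtain $O((r^2+s^2)/\sqrt T)$ for all games with this type of growth, which they call *sub-bilinear*. Their main open question is whether $r^2+s^2$ can be replaced by $r+s$. A more modest hope would be to recover the product $rs$.

We show that both are impossible, but that the quadratic bound is only one of a large family of optimal guarantees. For regular penalties $\phi$ and $\psi$, a gap of $O((\phi(r)+\psi(s))/\sqrt T)$ is attainable for all radii simultaneously **if and only if**
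$$rs\,\sqrt{1+\Bigl|\log\frac{\phi(r)}{\psi(s)}\Bigr|}\;=\;O\bigl(\phi(r)+\psi(s)\bigr).\tag{1}$$
Without the square root, this is Young's inequality. So the dependence on one norm can be made almost linear, at a precise cost in the other. The square root matters: the optimal partner of $r\log r$ is $e^{s^2}$, whereas convex conjugacy would suggest $e^s$. When (1) fails, we determine the slower rate that replaces $1/\sqrt T$.

Apart from the work of Neu and Okolo, the closest result is due to Jacobsen and Cutkosky (2023). They prove a quadratic bound for saddle-point problems with exact gradients. They also show that quadratic regret is necessary in online learning when a learner's gradients grow with its own iterate. This does not give a lower bound for a fixed game, and it involves only one norm. Alacaoglu, Malitsky and Wright (2025) give anytime versions of the quadratic regularization technique, and Alacaoglu (2026) obtains near-optimal residual bounds for smooth problems under similar noise. We know of no earlier $1/\sqrt T$ guarantee for sub-bilinear games on two unbounded domains that is subquadratic in either norm.

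In Lipschitz convex minimization, the optimal dependence on an unknown distance $r$ is $r\sqrt{\log r}$ (McMahan and Orabona, 2014; Carmon and Hinder, 2024). This is the endpoint of (1) at which one domain is bounded, and our lower bound uses the asymmetric testing idea of Carmon and Hinder. Our algorithm also has precedents. Streeter and McMahan (2012) raise a learner's stakes after it has made a profit, and Foster et al. (2017) aggregate learners on nested balls. The new ingredient is a switching rule under which each learner pays for the regret of the next, even though the gradients grow from one learner to the next.

**Notations.** We write $a\vee b=\max\{a,b\}$ and use $\|\cdot\|_*$ for dual norms. The symbol $\mathbb E_t$ denotes expectation given everything that precedes the $t$-th oracle response. Logarithms are natural, and $C$ is a universal constant whose value may change.

## 2 Preliminaries

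Let $\mathcal X$ and $\mathcal Y$ be closed convex subsets of finite-dimensional normed spaces. Both contain the origin, which serves as the initial point. Let $f$ be convex in $x$ and concave in $y$.

At a query $(x_t,y_t)\in\mathcal X\times\mathcal Y$, the oracle returns $\tilde g_x(t)$ and $\tilde g_y(t)$. Their conditional means are a subgradient of $f(\cdot,y_t)$ at $x_t$ and a supergradient of $f(x_t,\cdot)$ at $y_t$. The problem is *sub-bilinear* if, for a known $L$,
$$\mathbb E_t\bigl[\|\tilde g_x(t)\|_*^2\bigr]\le L^2(1+\|y_t\|^2),\qquad \mathbb E_t\bigl[\|\tilde g_y(t)\|_*^2\bigr]\le L^2(1+\|x_t\|^2).\tag{2}$$
We say that (2) holds *almost surely* if it holds without the expectations.

For an output $(\bar x,\bar y)\in\mathcal X\times\mathcal Y$, the duality gap and the merit function are
$$G(x,y)=f(\bar x,y)-f(x,\bar y),\qquad \mathrm{Gap}(r,s)=\sup_{\substack{x\in\mathcal X,\ \|x\|\le r\\ y\in\mathcal Y,\ \|y\|\le s}}G(x,y).$$
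Returning the origin gives $\mathrm{Gap}(r,s)\le L(r+s)$.

**Definition 2.1 (penalty).** A *penalty* is a lower semicontinuous function $\phi:[1,\infty)\to[1,\infty]$ such that $\phi(1)=1$ and $\phi(r)/r$ is nondecreasing. We extend it by $1$ on $[0,1]$. It is *regular* with constant $\chi$ in either of two cases:

- $u\mapsto\log\phi(e^u)$ is convex on $[0,\infty)$, in which case $\chi=3$;
- $\phi(2r)\le2^d\phi(r)$ for some integer $d$ and all $r\ge 1$, in which case $\chi=2\sqrt d$.

For a pair of regular penalties, $\chi$ is the larger of the two constants. Powers, powers times logarithms, and exponentials are regular. Infinite values express that nothing is required beyond some radius.

**Definition 2.2 (minimax rate).** Let $\varepsilon_T(\phi,\psi)$ be the infimum of all $\varepsilon$ with the following property. For every pair of Euclidean domains, some algorithm making $T$ queries guarantees
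$$\mathbb E\,\mathrm{Gap}(r,s)\le\varepsilon L\bigl(\phi(r)+\psi(s)\bigr)\qquad\text{for all }r,s\ge1$$
on every sub-bilinear problem. The algorithm may be randomized and may depend on $L$, $T$, $\phi$ and $\psi$.

We will express this rate through
$$\theta_T(r,s,U,V)=\frac{\min\bigl\{rs\sqrt{(1+|\log(U/V)|)/T},\ r\vee s\bigr\}}{U\vee V},\qquad \Lambda_T=\sup_{r,s}\,\theta_T\bigl(r,s,\phi(r),\psi(s)\bigr).$$
The supremum is over the $r,s\ge1$ at which both penalties are finite. As $T\to\infty$, the quantity $\sqrt T\Lambda_T$ increases to
$$\Lambda=\sup_{r,s}\frac{rs\sqrt{1+|\log(\phi(r)/\psi(s))|}}{\phi(r)\vee\psi(s)}.$$
Condition (1) says that $\Lambda<\infty$.

## 3 Algorithm and main results

We first describe the algorithm and state the minimax rate for Euclidean norms. We then present the hard instances, and finally treat general norms and data-dependent comparators.

### 3.1 The minimax rate in Euclidean spaces

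For $k=0,1,\dots$, define
$$a_k=\max\{r:\phi(r)\le2^k\},\qquad b_k=\max\{s:\psi(s)\le2^k\},\qquad m_k=a_kb_k.$$
Definition 2.1 gives $a_0=1$ and $a_k\le a_{k+1}\le2a_k$, and likewise for $b_k$. *Rung $k$* of the ladder has a box and a norm on gradient pairs $\ell=(\ell^x,\ell^y)$:
$$\mathcal B_k=\{(x,y):\|x\|\le a_k,\ \|y\|\le b_k\},\qquad \|\ell\|_{(k)}=\frac{\|\ell^x\|_*}{b_k}+\frac{\|\ell^y\|_*}{a_k}.$$
Thus $\sup_{u\in\mathcal B_k}\langle\ell,u\rangle=m_k\|\ell\|_{(k)}$.

Each rung has its own online learner, which starts at the origin and plays in $2\mathcal B_k$. Let $n_k$ be the number of vectors this learner has received, $H_k$ their sum, and $V_k$ the sum of their squared $\|\cdot\|_{(k)}$-norms. We require that its plays $z_t$, over any interval $I$ of its own rounds, satisfy
$$\sum_{t\in I}\langle\ell_t,z_t-u\rangle\le4Dm_k\sqrt{V_k}\qquad\text{for all }u\in2\mathcal B_k.\tag{3}$$
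For Euclidean norms, rescaled projected gradient descent achieves this with $D=2$ (Lemma B.1).

Fix a top rung $N\le\infty$ and let $\kappa=120D$. Call rung $k$ *saturated* if
$$k<N\qquad\text{and}\qquad\|H_k\|_{(k)}\ge\kappa\sqrt{n_{k+1}+1}.$$
In round $t$, the algorithm **Ladder** does the following.

1. Let $k_t$ be the lowest unsaturated rung, and let $z_t=(z_t^x,z_t^y)$ be its learner's current point.
2. Query the oracle at the points $x_t\in\mathcal X$ and $y_t\in\mathcal Y$ nearest to $z_t^x$ and $z_t^y$.
3. Let $\nu_x$ and $\nu_y$ be subgradients of $\mathrm{dist}(\cdot,\mathcal X)$ at $z_t^x$ and of $\mathrm{dist}(\cdot,\mathcal Y)$ at $z_t^y$. Form
$$h_t=\frac{\bigl(\tilde g_x(t)+\|\tilde g_x(t)\|_*\nu_x,\ -\tilde g_y(t)+\|\tilde g_y(t)\|_*\nu_y\bigr)}{17L},\qquad \ell_t=h_t\min\Bigl\{1,\frac{\sqrt t}{\|h_t\|_{(k_t)}}\Bigr\}.$$
4. Give $\ell_t$ to learner $k_t$ only.

The output is the average of the query points. The terms $\nu_x,\nu_y$ implement the constraint reduction of Cutkosky and Orabona (2018), and they vanish for unconstrained problems.

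To choose the top rung, put
$$\alpha_K^2=\sum_{k\le K}a_k^2,\qquad\beta_K^2=\sum_{k\le K}b_k^2,\qquad\Gamma_K=a_K\beta_K+b_K\alpha_K,$$
and let $N_T$ be the first $K$ with $\min\{\alpha_K,\beta_K\}\ge\sqrt T$.

**Theorem 3.1.** *For all regular penalties and all $T\ge1$,*
$$\frac{\Lambda_T}{176}\le\varepsilon_T(\phi,\psi)\le C\chi\Lambda_T.$$
*Ladder with $N=N_T$ attains the upper bound. The lower bound holds without regularity.*

Evaluating $\Lambda_T$ gives the following rates.

**Corollary 3.2.**

1. *For $\phi(r)=r^p$ and $\psi(s)=s^q$ with $1\le p\le q$, we have $\varepsilon_T=\Theta_q\bigl(T^{-\frac12\min\{1,\,q(1-1/p)\}}\bigr)$.*
2. *If moreover $1/p+1/q=1$, then $\varepsilon_T=\Theta\bigl(\min\{1,\sqrt{q/T}\}\bigr)$ with universal constants.*
3. *Let $\phi(r)=r(1+\log r)^\gamma$ and $\psi(s)=\exp(s^\zeta-1)$, with $\gamma\ge0$ and $1\le\zeta\le\infty$. Then $\varepsilon_T=O(1/\sqrt T)$ if and only if $\gamma\ge\frac12+\frac1\zeta$. Here $\zeta=\infty$ means that $\psi=\infty$ on $(1,\infty)$.*
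4. *Let $\rho_x\ge\rho_y\ge1$. The smallest $\lambda$ for which one algorithm guarantees $\mathbb E\,\mathrm{Gap}(r,s)\le\lambda Lrs/\sqrt T$ throughout $[1,\rho_x]\times[1,\rho_y]$ is*
$$\Theta\Bigl(\min\Bigl\{\sqrt T,\ \rho_y\sqrt{1+\log(\rho_x/\rho_y)}\Bigr\}\Bigr).$$

Part 1 answers the question of Neu and Okolo. With a common exponent $p\in[1,2]$, the optimal rate is $T^{-(p-1)/2}$. In particular, a bound that is linear in the norms cannot tend to zero with $T$.

Part 4 gives the price of not knowing the radii. The best tuning of the quadratic bound pays a factor of order $\sqrt{\rho_x\rho_y}$, whereas the optimal dependence on the larger range is only logarithmic.

*Proof sketch of the upper bound.* A saturated rung has a large gradient sum. By (3), its learner has made a profit of order $\kappa m_k\sqrt{n_{k+1}}$, which covers the regret of learner $k+1$. Hence, against a comparator in $\mathcal B_K$, the rungs above $K$ cost nothing in total.

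A rung $k<K$ is used only while it is unsaturated, so its gradient sum has norm of order $\sqrt{n_k}+\sqrt{n_{k+1}}$. The comparator gains at most $a_Kb_k+a_kb_K$ times this norm. Since $\sum_kn_k=T$, Cauchy–Schwarz gives regret $O(\Gamma_K\sqrt T)$.

If $b_k$ stays nearly constant over the last $i$ rungs, these rungs contribute about $b_K\sqrt i$ to $\beta_K$. This is the source of the square root in (1). The full proof is in Appendix A.

### 3.2 Two scalar games

The lower bound already holds when the comparator is a saddle point. It uses only comparators on the two axes, so it also constrains guarantees that do not have the form $\phi(r)+\psi(s)$.

**Theorem 3.3.** *Let $r,s,U,V\ge1$ and $\theta=\theta_T(r,s,U,V)$. For every algorithm making $T$ queries on $\mathbb R\times\mathbb R$, there is a problem satisfying (2) almost surely for which one of the following holds:*

- *$(r,0)$ is a saddle point and $\mathbb E\,G(r,0)\ge L\theta U/88$;*
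- *$(0,s)$ is a saddle point and $\mathbb E\,G(0,s)\ge L\theta V/88$.*

*Proof.* By scaling and exchanging the players, assume that $L=1$ and $s\le r$. Put $\lambda=1+|\log(U/V)|$ and $\delta=\frac18\min\{\sqrt{\lambda/T},1/s\}$, so that $\delta rs=\theta(U\vee V)/8$. For $i\in\{0,1\}$, let
$$f_i(x,y)=\delta s\bigl(|x|+2|x-r|\bigr)+2i\delta\,xy.$$

The oracle differentiates this expression after replacing $2i\delta$ by an independent variable $M_t\in\{\pm\frac12\}$ with $\Pr(M_t=\frac12)=\frac12+2i\delta$. Then $|\tilde g_x|\le\frac38+\frac12|y|$ and $|\tilde g_y|=\frac12|x|$, so (2) holds almost surely. Bounding relative entropy by the chi-square divergence, the two laws of $(M_1,\dots,M_T)$ have relative entropy at most $64\delta^2T/3\le\lambda/2$ in either direction.

The function $f_0$ does not depend on $y$, and its slopes in $x$ are $-3\delta s$, $-\delta s$ and $3\delta s$. So $(r,0)$ is a saddle point, and $G(r,0)\ge\delta s|\bar x-r|$.

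The function $f_1(0,\cdot)$ is constant, and $f_1(\cdot,s)$ has slopes $-\delta s$, $\delta s$ and $5\delta s$. So $(0,s)$ is a saddle point, and $G(0,s)\ge\delta s|\bar x|$.

Let $\tau=\min\{|\bar x|/r,1\}$. If both claimed inequalities fail, then
$$\mathbb E_{f_0}[1-\tau]<\frac{U}{11(U\vee V)},\qquad\mathbb E_{f_1}[\tau]<\frac{V}{11(U\vee V)}.$$
One of these errors is below $1/2$, and the other is below $e^{1-\lambda}/11<e^{-\lambda}/4$. This contradicts Lemma B.3. ∎

Now take $U=\phi(r)$ and $V=\psi(s)$. A guarantee with rate $\varepsilon$ gives $\mathbb E\,G(r,0)\le2\varepsilon LU$ and $\mathbb E\,G(0,s)\le2\varepsilon LV$. This proves the lower bound of Theorem 3.1.

Linear scaling of the merit function fails even for unconstrained bilinear games. Take $f_\pm=\delta x(\pm2y-r)$ with $\delta=1/(8\sqrt T)$ and $r\le\sqrt T$, and the same type of oracle. Then $\mathrm{Gap}(r,r)\ge\delta r|2\bar y\mp r|$, and the two laws have bounded relative entropy. Lemma B.3, applied to $\mathbb 1\{\bar y\ge0\}$, gives expected gap $\Omega(r^2/\sqrt T)$ for one of the two games.

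### 3.3 General norms, adaptive comparators and irregular penalties

For general norms, let $\omega$ be differentiable and $1$-strongly convex on $\mathcal B_0$ with respect to $\|x\|\vee\|y\|$. Let $D^2\ge1$ bound its Bregman divergence on $\mathcal B_0$. The learners now run mirror descent, as in Lemma B.1. Following Neu and Okolo, we call a comparator *adaptive* if it may depend on the whole run.

**Theorem 3.4.** *For regular penalties, Ladder has the following guarantees.*

*(a) With $N=N_T$, for all $r,s\ge1$,*
$$\mathbb E\,\mathrm{Gap}(r,s)\le C\chi DL\Lambda_T\bigl(\phi(r)+\psi(s)\bigr).$$

*(b) With $N=\infty$, if (2) holds almost surely, then for every $T$ and every adaptive comparator,*
$$\mathbb E\,G(x^*,y^*)\le\frac{C\chi DL\Lambda}{\sqrt T}\,\mathbb E\bigl[\phi(\|x^*\|)+\psi(\|y^*\|)\bigr].$$

*(c) With $N=\infty$ and power penalties with conjugate exponents $p\le q$, condition (2) alone gives, for every $T$ and every adaptive comparator,*
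$$\mathbb E\,G(x^*,y^*)\le\frac{CqDL}{\sqrt T}\,\mathbb E\bigl[1+\|x^*\|^p+\|y^*\|^q\bigr].$$

*For arbitrary penalties, part (a) holds with $\chi$ replaced by $\sqrt{\log\log(16+\phi(r)+\psi(s))}$.*

Part (c) extends the Euclidean guarantee of Neu and Okolo from $p=q=2$ to all conjugate exponents, under the same assumptions. The next result shows that the extra factor for irregular penalties is nearly necessary.

**Proposition 3.5.** *For every $n\ge2$, there are penalties whose largest finite value $\rho$ satisfies $\log\log\rho=2(n-1)\log(4n)$, and for which $\varepsilon_T\ge\sqrt n\,\Lambda_T/182$ for all large $T$.*

## 4 Application to average-reward Markov decision processes

Consider an MDP with $S$ states, $A$ actions, rewards $c\in[0,1]^{SA}$ and transition matrix $P$, in which every policy has a unique stationary distribution. Let $E$ be the matrix that copies a function of the state to all state-action pairs. Neu and Okolo plan in this MDP by solving
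$$\min_{v\in\mathbb R^S}\ \max_{\mu\in\Delta_{SA}}\ \langle\mu,\,c+Pv-Ev\rangle.$$
Their unbiased gradient estimates use $SA+1$ simulator calls and satisfy $\|\tilde g_v\|_1\le2$ and $\|\tilde g_\mu\|_\infty\le1+2\|v\|_\infty$.

Let $\bar\pi$ be the policy obtained by normalizing $\bar\mu$ in each state, and let $v^{\bar\pi}$ be its bias function. The suboptimality of $\bar\pi$ in average reward equals $G(v^{\bar\pi},\mu^*)$, where $\mu^*$ is an optimal occupancy measure (Neu and Okolo, 2024, Appendix C, following Cheng et al., 2020).

**Corollary 4.1.** *If $\|v^{\bar\pi}\|_\infty\le B$ for an unknown $B\ge1$, the policy returned by Ladder has expected suboptimality*
$$O\Bigl(B\sqrt{(S+\log A)\log(eB)/T}\Bigr).$$

*Proof.* Use $x=v$ with the norm $\|\cdot\|_\infty$, and $y=\mu-\mu_1$ with the norm $\frac12\|\cdot\|_1$, where $\mu_1$ is uniform. Then $\|y\|\le1$ on the domain, and (2) holds almost surely with $L^2=20$.

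Take $\omega=\frac12\|v\|_2^2+\frac{e^2}{2(p-1)}\|y\|_p^2$ with $p=1+1/\log(eSA)$. This function has the required strong convexity, because $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ and $\|y\|_p\ge\|y\|_1/e$. It gives $D^2=O(S+\log A)$.

Now apply Theorem 3.4(b) to the penalties in part 3 of Corollary 3.2, with $\gamma=1/2$ and $\zeta=\infty$. ∎

This reduces the dependence on $B$ in their query complexity from $B^4$ to $B^2\log(eB)$, using the same Lagrangian and the same oracle. Model-based planning has a better sample complexity still (Zurek and Chen, 2025). The corollary shows that the fourth power is not inherent in the primal-dual approach.

## 5 Discussion

The quadratic guarantee of Neu and Okolo is optimal, but so are many others. Any reduction of one player's exponent has to be paid for by the other player, and $\Lambda_T$ gives the exact exchange rate. An asymmetric choice is preferable whenever one of the two norms is much less certain than the other, as in planning.

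Three questions remain. First, Proposition 3.5 shows that irregular penalties need a different formula, and we have determined their rate only up to an iterated logarithm. Second, for adaptive comparators of unbounded random norm under second moments alone, our constant for conjugate powers is $q$, while the lower bound is $\sqrt q$. Third, our characterization concerns the full sub-bilinear class, and the logarithmic correction may differ for unconstrained bilinear games.

## Appendix A. Proofs of the results in Section 3

The upper bound of Theorem 3.1 is Theorem 3.4(a) with $D=2$. We prove Theorem 3.4 in Sections A.1–A.4.

Write $w_{Kk}=a_Kb_k+a_kb_K$. For $u\in\mathcal B_K$, the definitions give
$$|\langle\ell,u\rangle|\le\bigl(m_k+w_{Kk}\mathbb 1\{k<K\}\bigr)\|\ell\|_{(k)}.\tag{4}$$
For nonnegative numbers $\tau_k$ with $\sum_k\tau_k\le T$, Cauchy–Schwarz gives
$$\sum_{k<K}w_{Kk}\sqrt{\tau_k}\le\Gamma_K\sqrt T.\tag{5}$$

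### A.1 A pathwise regret bound

We analyze a slightly more general ladder. In round $t$ it is given a *floor* $j_t\le N$, and $k_t$ is the lowest unsaturated rung with $k_t\ge j_t$. Such a rung exists, because unvisited rungs and rung $N$ are unsaturated.

Let $n_k'=\#\{t:j_t=k\}$. Let $J_k$ be the largest value of $\|\ell_t\|_{(k)}$ received by rung $k$, or $0$ if there is none. Unless stated otherwise, all quantities are evaluated after round $T$.

**Lemma A.1.** *For any $\kappa>0$, any floors, any vectors $\ell_t$, any $K\le N$ and any $u\in\mathcal B_K$,*
$$\sum_{t=1}^T\langle\ell_t,z_t-u\rangle\le2\kappa\Gamma_K\sqrt T+\sum_{k<K}w_{Kk}J_k+\sum_km_k\Bigl(6D\sqrt{V_k}+\frac\kappa4\sqrt{n_k'}-\frac\kappa4\sqrt{n_k}\Bigr).$$

*Proof.* Put $W_k=-\sum_{t:k_t=k}\langle\ell_t,z_t\rangle$ and $R_k=4Dm_k\sqrt{V_k}$. By (4), the left side is at most
$$\sum_{k<K}w_{Kk}\|H_k\|_{(k)}+\sum_k\bigl(m_k\|H_k\|_{(k)}-W_k\bigr).\tag{6}$$

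Consider the first sum. A visited rung $k<N$ was unsaturated just before its last visit, and its threshold never decreases. Hence
$$\|H_k\|_{(k)}\le\kappa\sqrt{n_{k+1}+1}+J_k\le\kappa\bigl(\sqrt{n_{k+1}}+\sqrt{n_k}\bigr)+J_k.$$
The last expression also bounds $\|H_k\|_{(k)}=0$ for an unvisited rung. By (5), the first sum in (6) is at most $2\kappa\Gamma_K\sqrt T+\sum_{k<K}w_{Kk}J_k$.

For the second sum, let $c_k=\#\{t:k_t=k>j_t\}$. Then $c_0=0$ and $\sqrt{c_k}\ge\sqrt{n_k}-\sqrt{n_k'}$. By (3), the running values of $W_k$ and $H_k$ satisfy, at all times,
$$W_k\ge2m_k\|H_k\|_{(k)}-R_k.\tag{7}$$
In the last round counted by $c_{k+1}$, rung $k$ was saturated, so $\|H_k\|_{(k)}\ge\kappa\sqrt{c_{k+1}}$ at that time. Afterwards, $W_k$ falls by at most $R_k$, by (3) with $u=0$. Its final value therefore satisfies
$$W_k\ge2\kappa m_k\sqrt{c_{k+1}}-2R_k.$$
If $c_{k+1}=0$, this follows directly from (7). Using (7) at the final time, and then $m_{k+1}\le4m_k$, we get
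$$m_k\|H_k\|_{(k)}-W_k\le\frac{R_k-W_k}2\le\frac32R_k-\frac\kappa4m_{k+1}\sqrt{c_{k+1}}.$$
Summing over $k$ completes the proof. ∎

### A.2 Controlling the noise

Write $\bar h_t=\mathbb E_th_t$, $\bar\ell_t=\mathbb E_t\ell_t$ and $\xi_t=\bar\ell_t-\ell_t$. Define the affine function
$$\mathcal R(u)=\sum_{t=1}^T\langle\bar h_t,z_t-u\rangle.$$

For $u^x\in\mathcal X$, we have $\langle\nu_x,z_t^x-u^x\rangle\ge\|z_t^x-x_t\|$. Together with $\|\mathbb E_t\tilde g_x(t)\|_*\le\mathbb E_t\|\tilde g_x(t)\|_*$, this gives
$$\langle\mathbb E_t\tilde g_x(t),\,x_t-u^x\rangle\le17L\,\langle\bar h_t^x,\,z_t^x-u^x\rangle.$$
The same holds for the other player with $-\tilde g_y(t)$. Since $f$ is convex-concave, it follows that
$$G(u)\le\frac{17L}T\,\mathcal R(u)\qquad\text{for all }u\in\mathcal X\times\mathcal Y.\tag{8}$$

The domains contain the origin, so $\|x_t\|\le2\|z_t^x\|\le4a_{k_t}$ and $\|y_t\|\le4b_{k_t}$. Also, $\nu_x$ and $\nu_y$ have dual norm at most one. By (2), we get $\mathbb E_t\|h_t^x\|_*^2\le\frac4{17}b_{k_t}^2$ and $\mathbb E_t\|h_t^y\|_*^2\le\frac4{17}a_{k_t}^2$. Consequently,
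$$\mathbb E_t\|\ell_t\|_{(k_t)}^2\le\mathbb E_t\|h_t\|_{(k_t)}^2\le1,\qquad\mathbb E_t\|\xi_t\|_{(k_t)}^2\le4.\tag{9}$$

We now adapt the ghost-iterate argument of Nemirovski et al. (2009). For the analysis only, run a second ladder on the vectors $\xi_t$, with parameter $\hat\kappa=72D$ and floors $j_t=k_t$. We mark its quantities with hats. Both $\hat k_t$ and $\hat z_t$ are determined before the $t$-th response. The floors ensure that $\hat k_t\ge k_t$, so $\|\xi_t\|_{(\hat k_t)}\le\|\xi_t\|_{(k_t)}$. Both ladders use only rungs below $2T$ and receive bounded vectors, so the sums below are integrable.

Decompose
$$\mathcal R(u)=\sum_t\langle\ell_t,z_t-u\rangle+\sum_t\langle\xi_t,\hat z_t-u\rangle+\sum_t\langle\xi_t,z_t-\hat z_t\rangle+\sum_t\langle\bar h_t-\bar\ell_t,z_t-u\rangle.$$
Lemma A.1 bounds the first sum, with all floors equal to zero. It also bounds the second sum, with $n_k'=n_k$. The third sum has mean zero and does not depend on $u$.

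For the fourth sum, (9) and the inequality $(v-\sqrt t)_+\le v^2/(4\sqrt t)$ give $\|\bar h_t-\bar\ell_t\|_{(k_t)}\le1/(4\sqrt t)$. Over the visits to rung $k$, these norms add up to at most $\sqrt{n_k}/2$. By (4) and (5), for $u\in\mathcal B_K$ the fourth sum is at most
$$\frac32\sum_km_k\sqrt{n_k}+\frac12\Gamma_K\sqrt T.$$

Altogether, simultaneously for all $K\le N$ and all $u\in\mathcal B_K$,
$$\mathcal R(u)\le Z+385D\,\Gamma_K\sqrt T+\sum_{k<K}w_{Kk}(J_k+\hat J_k),\tag{10}$$
where
$$Z=30D\sqrt T+\sum_t\langle\xi_t,z_t-\hat z_t\rangle+\sum_km_k\Bigl(6D\sqrt{V_k}-\bigl(12D-\tfrac32\bigr)\sqrt{n_k}+6D\sqrt{\hat V_k}-18D\sqrt{\hat n_k}\Bigr).$$
By (9) and Lemma B.2,
$$\mathbb E\sqrt{V_k}\le\tfrac32\,\mathbb E\sqrt{n_k},\qquad\mathbb E\sqrt{\hat V_k}\le3\,\mathbb E\sqrt{\hat n_k}.\tag{11}$$
Since $D\ge1$, it follows that $\mathbb EZ\le30D\sqrt T$.

### A.3 Comparing the regret with the lower bound

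**Lemma A.2.** *If $\phi$ is regular, then $\alpha_K\le\chi\max_{j\le K}a_j\sqrt{K-j+1}$. For any penalty, this holds with $\chi$ replaced by $\sqrt{1+\log(K+1)}$. The same statements hold for $\psi$ and $\beta_K$.*

*Proof.* The statement for arbitrary penalties follows by summing the harmonic series.

If $\phi(2r)\le2^d\phi(r)$, then $a_{j+d}\ge2a_j$. Summing in blocks of length $d$ gives $\alpha_K^2\le\frac43da_K^2$.

If $\log\phi(e^u)$ is convex, then $a_k^2\ge a_{k-1}a_{k+1}$, so $\log a_k$ is concave in $k$. Let $d$ be the number of indices $j\le K$ with $a_j\ge a_K/2$. Concavity gives $a_{j-d}\le a_j/2$ whenever $d\le j\le K$. Hence $\alpha_K^2\le\frac43da_K^2\le\frac{16}3d\,a_{K-d+1}^2$. ∎

**Lemma A.3.** *For $K\le N_T$, we have $\Gamma_K\le5\chi\,2^K\sqrt T\Lambda_T$, with $\chi$ as in Lemma A.2.*

*Proof.* Fix $j\le K$, and put $i=K-j$ and $Q=a_Kb_j\sqrt{(i+1)/T}$. By Lemma A.2 and symmetry, it suffices to show that $\Lambda_T\ge2^{-K}Q/\sqrt5$.

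The function $\theta_T$ is nondecreasing in $r$ and $s$. It is nonincreasing in $U$ and $V$, because $\sqrt{1+\log v}/v$ decreases for $v\ge1$. Therefore
$$\theta_T(r,s,U,V)\le\Lambda_T\qquad\text{whenever }r,s>0,\ \phi(r)\le U,\ \psi(s)\le V.\tag{12}$$
Since $\alpha_K^2\le5\alpha_{K-1}^2$ and $\beta_K^2\le5\beta_{K-1}^2$, the definition of $N_T$ gives $\min\{\alpha_K,\beta_K\}\le\sqrt{5T}$.

*Case 1: $\beta_K\le\sqrt{5T}$.* Then $Q\le a_K\beta_K/\sqrt T\le\sqrt5\,a_K$. Apply (12) at $(a_K,b_j,2^K,2^j)$. Both entries of the minimum in $\theta_T$ are at least $Q/\sqrt5$, which proves the claim.

*Case 2: $\alpha_K\le\sqrt{5T}$.* Take
$$r=\frac{a_K}{\sqrt{i+1}},\qquad U=\frac{2^K}{\sqrt{i+1}},\qquad s=b_j,\qquad V=2^j.$$
Since $i+1\le2^i$, we have $\log(U/V)\ge i/3$, and in particular $U\ge V\ge1$. Monotonicity of $\phi(r)/r$ then gives $\phi(r)\le U$. The first entry of the minimum is at least $a_Kb_j/\sqrt{3T}$. The second is at least $b_j\ge a_Kb_j/\sqrt{5T}$. Dividing by $U$ and using (12) proves the claim. ∎

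Every fixed $K$ is at most $N_T$ for large $T$. So we also have
$$\Gamma_K\le5\chi\Lambda\,2^K\qquad\text{for all }K.\tag{13}$$

### A.4 Proof of Theorem 3.4

Given radii $r,s$ with finite penalties, let $K$ be the least integer with $2^K\ge\phi(r)\vee\psi(s)$. All comparators within these radii lie in $\mathcal B_K$, and $2^K\le2(\phi(r)\vee\psi(s))$.

**Part (a).** Suppose first that $K\le N$. In (10), use $J_k\le\sqrt{V_k}$ and $\hat J_k\le\hat V_k^{1/2}$, followed by (11), (5) and $\Gamma_K\ge2$. This gives
$$\mathbb E\sup_{u\in\mathcal B_K}\mathcal R(u)\le405D\,\Gamma_K\sqrt T.\tag{14}$$

Now suppose that $K>N$, and put $\lambda=2^{K-N}$. Then $\mathcal B_K\subseteq\lambda\mathcal B_N$, and
$$\mathcal R(u)=\lambda\mathcal R(u/\lambda)-(\lambda-1)\mathcal R(0).$$
By (2), $f$ has a subgradient in $x$ and a supergradient in $y$ at the origin, both of dual norm at most $L$. Hence
$$G(0,0)\ge-L(\|\bar x\|+\|\bar y\|)\ge-4L(a_N+b_N).$$
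By (8) and $\alpha_N,\beta_N\ge\sqrt T$, we obtain $-\mathcal R(0)\le T(a_N+b_N)\le\Gamma_N\sqrt T$. Combining this with (14) at rung $N$ gives
$$\mathbb E\sup_{u\in\mathcal B_K}\mathcal R(u)\le406D\,2^{K-N}\Gamma_N\sqrt T.$$

In both cases, Lemma A.3 and (8) give $\mathbb E\,\mathrm{Gap}(r,s)\le C\chi DL\Lambda_T2^K$. For arbitrary penalties, Lemma A.2 replaces $\chi$ by $\sqrt{1+\log(K+1)}$, which gives the last statement of the theorem.

**Part (b).** Now $\|\ell_t\|_{(k_t)}\le1$ and $\|\xi_t\|_{(k_t)}\le2$. So $J_k\le\sqrt{n_k}$ and $\hat J_k\le2\sqrt{\hat n_k}$. By (10), (5) and (13),
$$\mathcal R(u)\le Z+C\chi D\Lambda\,2^K\sqrt T\qquad\text{for all }K\text{ and all }u\in\mathcal B_K.$$
This inequality is pathwise, so we may apply it with the random $K$ determined by the comparator. Taking expectations and using (8) and $\Lambda\ge1$ proves the claim.

**Part (c).** Clipping gives $J_k+\hat J_k\le3\sqrt T$. Here $a_k=2^{k/p}$ and $b_k=2^{k/q}$, so
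$$\Gamma_K\le\sum_{k\le K}w_{Kk}\le2\cdot2^K\sum_{i\ge0}2^{-i/q}\le Cq\,2^K.$$
Thus (10) gives $\mathcal R(u)\le Z+CqD\,2^K\sqrt T$ pathwise. We conclude as in part (b). ∎

### A.5 Proof of Corollary 3.2

All the penalties involved are regular, so Theorem 3.1 applies. Write $W=\phi(r)\vee\psi(s)$ and $t=|\log(\phi(r)/\psi(s))|$.

**Parts 1 and 2.** We have $rs\le W^{1/p+1/q}e^{-t/q}$, $r\vee s\le W^{1/p}$ and $\sqrt{1+t}\,e^{-t/q}\le\sqrt q$. Hence
$$\Lambda_T\le\sup_{W\ge1}\min\bigl\{W^{1/p+1/q-1}\sqrt{q/T},\ W^{1/p-1}\bigr\}.$$
Taking $t=0$ gives the same expression, without the factor $\sqrt q$, as a lower bound. That expression is maximized at $W=1$ if $1/p+1/q\le1$, and at $W=T^{q/2}$ otherwise. This proves part 1.

For conjugate exponents, the upper bound equals $\min\{1,\sqrt{q/T}\}$. The choice $(r,s)=(e^{q-1},1)$ matches it within a factor of $e$.

**Part 3.** We have $r=O_\gamma(W/\log^\gamma(eW))$, $s\le\log^{1/\zeta}(eW)$ and $1+t\le\log(eW)$. All three bounds are tight up to constants when $\phi(r)=W$ and $\psi(s)=\sqrt W$, or $s=1$ if $\zeta=\infty$. So $\Lambda<\infty$ exactly when $\gamma\ge1/2+1/\zeta$.

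**Part 4.** Let $\phi(r)=r$ on $[1,\rho_x]$ and $\psi(s)=s$ on $[1,\rho_y]$, with infinite values beyond. Then
$$\theta_T(r,s,r,s)=\min\Bigl\{1,\ \min\{r,s\}\sqrt{(1+|\log(r/s)|)/T}\Bigr\}.$$
This is nondecreasing in both variables, so $\Lambda_T$ is attained at $(\rho_x,\rho_y)$. The upper bound follows from $r+s\le2rs$. The lower bound is Theorem 3.3 with $r=U=\rho_x$ and $s=V=\rho_y$. ∎

### A.6 Proof of Proposition 3.5

**The penalties.** For $i=1,\dots,n$, put $s_i=(4n)^{n-i}$ and $t_i=s_i/(4n)$. Let $\sigma=s_1$ and $\rho=e^{\sigma^2}$. Define
$$\phi(r)=r\ \text{ on }[1,\rho],\qquad\psi(s)=\rho\,e^{-\sigma^2/s^2}\ \text{ on }[1,\sigma],$$
with infinite values beyond. Both are penalties. If $\phi(r)\ge\psi(s)$, the ratio defining $\Lambda$ is at most $s\sqrt{1+\sigma^2/s^2}$. Otherwise, it is at most $s$. Hence $\Lambda_T\le\sigma\sqrt{2/T}$.

**The games.** Let $L=1$, $T\ge n\sigma^2$ and $\delta=\frac\sigma{16}\sqrt{n/T}\le\frac1{16}$. Put
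$$F_0(y)=-2+\frac1n\sum_{j=1}^n\min\{y/t_j,1\}.$$
Obtain $F_i$ by replacing the $i$-th minimum with $\min\{y/t_i,4n\}$. On $[0,\rho]\times[0,\sigma]$, the functions $f_i(x,y)=\delta xF_i(y)$, for $0\le i\le n$, are convex-concave.

The oracle returns their partial derivatives, using the right derivative of $F_i$. It adds independent Gaussian noise of variance $(1+y^2)/2$ in the $x$-coordinate and $(1+x^2)/2$ in the $y$-coordinate. Since $|F_i|\le3$ and $0\le F_i'\le8$, condition (2) holds.

**Information.** One query at $(x,y)$ contributes at most
$$\delta^2\Bigl(\frac{(F_i(y)-F_0(y))^2}{1+y^2}+\bigl(F_i'(y)-F_0'(y)\bigr)^2\Bigr)$$
to the relative entropy between the laws $P_0$ and $P_i$ of the run. This quantity is zero for $y<t_i$. It is at most $32\delta^2/s_i^2$ on $[t_i,s_i)$, and at most $16\delta^2/y^2$ for $y\ge s_i$.

The intervals $[t_i,s_i)$ are disjoint, and the $s_i$ decrease geometrically. The chain rule therefore gives
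$$\sum_{i=1}^ns_i^2\,\mathrm{KL}(P_0\|P_i)\le64\delta^2T=\frac{n\sigma^2}4.$$
Fix an $i$ with $\mathrm{KL}(P_0\|P_i)\le\sigma^2/(4s_i^2)$.

**Conclusion.** Suppose that an algorithm has rate $\varepsilon\le\delta/8$. Since $F_0\le F_0(\sigma)=-1$, the game $f_0$ has $G(\rho,\sigma)\ge\delta(\rho-\bar x)$. The guarantee gives $\mathbb E_{P_0}[\bar x/\rho]\ge3/4$.

Since $F_i(s_i)\ge2$, the game $f_i$ has $G(0,s_i)\ge2\delta\bar x$. The guarantee gives $\mathbb E_{P_i}[\bar x/\rho]\le\frac18e^{-\sigma^2/s_i^2}$.

These two bounds contradict Lemma B.3. Thus $\varepsilon_T\ge\delta/8\ge\sqrt n\,\Lambda_T/182$. ∎

## Appendix B. Auxiliary lemmas

The following three facts are standard. We include proofs to fix the constants.

**Lemma B.1.** *Run mirror descent on $2\mathcal B_k$ with distance-generating function $\omega(x/(2a_k),y/(2b_k))$ and step sizes $\eta_i=D/(2m_k\sqrt{V_{k,i}})$. Here $V_{k,i}$ is the value of $V_k$ after the $i$-th vector, and no step is taken while it is zero. Then (3) holds. For Euclidean norms, $\omega=\frac12(\|x\|^2+\|y\|^2)$ gives $D=2$.*

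*Proof.* Index the learner's rounds by $i$, and let $\mathcal D$ be its Bregman divergence. The norm with unit ball $2\mathcal B_k$ has dual norm $2m_k\|\cdot\|_{(k)}$. The one-step mirror descent inequality is therefore
$$\langle\ell_i,z_i-u\rangle\le\frac{\mathcal D(u\|z_i)-\mathcal D(u\|z_{i+1})}{\eta_i}+2\eta_im_k^2\|\ell_i\|_{(k)}^2.$$
The step sizes are nonincreasing and $\mathcal D\le D^2$. So, over any interval, the first terms sum to at most $2Dm_k\sqrt{V_k}$. The second terms sum to at most $Dm_k\sum_i\|\ell_i\|_{(k)}^2/\sqrt{V_{k,i}}\le2Dm_k\sqrt{V_k}$. ∎

**Lemma B.2.** *Let $I_t\in\{0,1\}$ be predictable, and suppose that $\mathbb E_t[X_t^2]\le\sigma^2$ whenever $I_t=1$. Put $n=\sum_{t\le T}I_t$ and $V=\sum_{t\le T}I_tX_t^2$. Then $\mathbb E\sqrt V\le\frac32\sigma\,\mathbb E\sqrt n$.*

*Proof.* By the arithmetic-geometric mean inequality,
$$\sqrt V\le\frac{\sigma\sqrt n}2+\frac1{2\sigma}\sum_{t:I_t=1}\frac{X_t^2}{\sqrt{I_1+\dots+I_t}}.$$
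The denominators are predictable. Take expectations and use $\sum_{i\le n}i^{-1/2}\le2\sqrt n$. ∎

**Lemma B.3.** *If $0\le\tau\le1$ and $\mathbb E_P\tau\ge1/2$, then $\mathbb E_Q\tau\ge\frac14e^{-2\mathrm{KL}(P\|Q)}$.*

*Proof.* Draw a Bernoulli variable with conditional mean $\tau$. By data processing,
$$\mathrm{KL}(P\|Q)\ge\mathbb E_P\tau\cdot\log\frac1{\mathbb E_Q\tau}-\log2\ge\frac12\log\frac1{\mathbb E_Q\tau}-\log2.$$
Rearranging gives the claim. ∎
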